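\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\title{The global discrete error of prediction correction algorithms\\
for pseudo-convex/convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Han, Wang and Cai introduced an adjustment coefficient $\beta$ into the
prediction-correction algorithm and linked $\beta=1/2$ to the trapezoidal
formula. The order theory behind this link needs a bounded time interval and
more smoothness than a Lipschitz gradient. We ask how far the iterates, and the
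minimizer they finally select, can be from the gradient flow over the entire
run. For pseudo-convex functions with $L$-Lipschitz gradient, small step size
$h$ and initial distance $R$ to the solution set, we prove that the
dimension-free worst-case error is
\[
\Theta\Big(\big(hL+(|2\beta-1|\,hL)^{3/4}\big)R\Big),
\qquad\text{uniformly in }\beta\in[0,1].
\]
Thus the trapezoidal coefficient has order $1$, while every other fixed
coefficient, including those of gradient descent and the extra-gradient
algorithm, has order exactly $3/4$. Dimension $O(\log(1/(hL)))$ suffices for the
lower bound. For convex functions all coefficients have order exactly $1$.
\end{abstract}

\noindent\textbf{Keywords:} Prediction correction algorithm; Adjustment
coefficient; Pseudo-convexity; Gradient flow; Global discrete error; Trapezoidal
formula

\section{Introduction}

This paper concerns smooth pseudo-convex optimization, a class that contains
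convex optimization and many fractional programs. For this class, Li, Han, Wang
and Cai \cite{LHWC} studied a prediction-correction algorithm whose direction
mixes the gradients at the current and the predicted point with weights
$1-\beta$ and $\beta$. It is gradient descent for $\beta=0$, the extra-gradient
algorithm \cite{Ko76} for $\beta=1$, and the explicit trapezoidal formula for
the gradient flow for $\beta=\frac12$. They recommend coefficients near
$\frac12$ on account of the higher order of the trapezoidal formula.

The classical error estimate \cite{HNW93} does not cover their setting. Its
constant grows exponentially with the time horizon, whereas an optimization
algorithm is run until it converges. Moreover, if the gradient is only
Lipschitz, it gives order $1$ for every $\beta$. This leads to our question:
\emph{under the assumptions of \cite{LHWC} alone, what is the global discrete
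error of the whole run, and does it depend on the adjustment coefficient?} When
there are many minimizers, the answer also tells whether the algorithm selects
nearly the same one as the flow.

Error bounds that are uniform in time usually rest on contraction. For convex
functions, the implicit Euler method has order $1$ \cite{Ru96,NSV00}. Shadowing
results for gradient descent use strong convexity or hyperbolicity \cite{OL19}.
The nonconvex bound of \cite{EC21} is exponential in the negative curvature
accumulated along the trajectory. Closest to our setting is the observation that
descent curves of quasi-convex functions, parametrized by function value, solve
a sweeping process \cite{DDL15,DS23} and are therefore nonexpansive \cite{Mo77}.
The classical discretization of that process uses exact projections onto the
moving sets and has a general error bound of order $\frac12$ \cite{Mo77}. One
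can also add up local errors along the path, but the length of the path is not
bounded independently of the dimension \cite{MP91,GBR21}. We know of no earlier
bound for explicit methods on pseudo-convex functions that is uniform in both
time and dimension.

We obtain the following results.
\begin{itemize}
\item For pseudo-convex functions, the error over the entire run is
$O\big((hL+(|2\beta-1|hL)^{3/4})R\big)$. The gain at $\beta=\frac12$ comes from
a cancellation between two supporting half-spaces and needs no second
derivatives.
\item This bound is attained, up to an absolute constant, for every
$\beta\in[0,1]$ and every small $h$. It is attained by the distance between the
two limit points.
\item For convex functions, the worst-case error is $\Theta(hLR)$ for every
$\beta$. Hence $\frac12$ is the only fixed coefficient that loses no order in
passing from convex to pseudo-convex problems.
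\end{itemize}

Section 2 collects preliminaries and motivates the error measure. Section 3
states the main theorems and proves the upper bounds, first in the pseudo-convex
case and then in the convex case. Section 4 constructs the worst-case examples,
and Section 5 concludes.

\section{Preliminaries}
\subsection{Basic notions and properties}

We consider $\min_{x\in\R^n}f(x)$ with $f\in C^1(\R^n)$. We write $g=\nabla f$,
$X^*=\{x:g(x)=0\}$ and $t_+=\max\{t,0\}$. As in \cite{LHWC}, $f$ is
\emph{pseudo-convex} if $\ip{g(x)}{y-x}\ge0$ implies $\ip{g(y)}{y-x}\ge0$.

\begin{assumption}\label{as}
(i) $X^*$ is non-empty and $R:=\dist(x^0,X^*)>0$.
(ii) $f$ is pseudo-convex and $g$ is $L$-Lipschitz continuous.
\end{assumption}

The letters $c,C$ and the symbols $O(\cdot)$, $\asymp$ refer to positive
absolute constants. In particular, they do not depend on $n,f,x^0,h$ or $\beta$.

\begin{lemma}[\cite{Ka76,CF82}]\label{lem:pc}
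A function $f\in C^1(\R^n)$ is pseudo-convex if and only if its sublevel sets
are convex and each stationary point is a global minimizer. In that case
\begin{equation}\label{eq:qc}
f(w)\le f(x)\quad\Longrightarrow\quad\ip{g(x)}{w-x}\le0 .
\end{equation}
\end{lemma}

Smoothness makes \eqref{eq:qc} quantitative. For $w\in X^*$, the next lemma is
the inscribed-ball argument familiar from normalized gradient descent
\cite{Ne18,HLS15}. We need it for general $w$ and for both signs of $r$.

\begin{lemma}\label{lem:two}
Let $f$ be pseudo-convex with $1$-Lipschitz gradient. For $x,w\in\R^n$ and
$r\in\R$,
\[
f(w)+r\|g(w)\|+\tfrac12r^2\le f(x)\quad\Longrightarrow\quad
\ip{g(x)}{w-x}\le-r\|g(x)\| .
\]
\end{lemma}
\begin{proof}
We may assume $g(x)\ne0$. If $r<0$ and $g(w)=0$, then $w$ is a minimizer and
\eqref{eq:qc} suffices. Otherwise put $w'=w+rg(x)/\|g(x)\|$ for $r\ge0$, and
$w'=w+rg(w)/\|g(w)\|$ for $r<0$. The descent lemma gives $f(w')\le f(x)$. By
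\eqref{eq:qc}, $\ip{g(x)}{w-x}\le\ip{g(x)}{w-w'}\le-r\|g(x)\|$.
\end{proof}

We also use the following standard smoothing property; see \cite{LL86}.

\begin{lemma}\label{lem:env}
Let $G_0:\R^n\to\R$ and $\mu>0$ be such that $G_0+\frac\mu2\|\cdot\|^2$ is
convex. Then the minimum in $G(x)=\min_y\{G_0(y)+\mu\|x-y\|^2\}$ is attained at
a unique point $\bar x$, and $\nabla G(x)=2\mu(x-\bar x)$ is $6\mu$-Lipschitz.
\end{lemma}
\begin{proof}
The function $M=G_0+\mu\|\cdot\|^2$ is $\mu$-strongly convex, so its conjugate
$M^*$ has a $\frac1\mu$-Lipschitz gradient. Now
$G(x)=\mu\|x\|^2-M^*(2\mu x)$ and $\bar x=\nabla M^*(2\mu x)$.
\end{proof}

\subsection{Motivation}

We study the constant-step iteration of \cite{LHWC} for all $\beta\in[0,1]$.

\begin{framed}
\noindent\textbf{Algorithm 1.} Given $x^0\in\R^n$, $h>0$ and $\beta\in[0,1]$,
compute for $k=0,1,\dots$
\[
z^k=x^k-hg(x^k),\qquad d^k=(1-\beta)g(x^k)+\beta g(z^k),\qquad
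x^{k+1}=x^k-hd^k .
\]
\end{framed}

Let $x(t)$ solve $\dot x=-g(x)$, $x(0)=x^0$. Two trajectories of a nonconvex
function may separate when compared at equal times. By \eqref{eq:qc}, two
trajectories of a pseudo-convex function cannot separate when compared at equal
function values. We therefore define $t_k$ by $f(x(t_k))=f(x^k)$ and measure the
\emph{global discrete error} by
\[
E=\sup_{k\ge0}e_k,\qquad e_k=\|x^k-x(t_k)\| .
\]
Lemma \ref{lem:budget} shows that $t_k$ is well defined and that the limits
$x^\infty=\lim x^k$ and $x(\infty)=\lim x(t)$ exist, with
$\|x^\infty-x(\infty)\|\le E$. Our lower bounds hold for
$\|x^\infty-x(\infty)\|$, so no other matching of iterates with times
$t_k\to\infty$ can improve them.

Here is an informal reason for the role of $\frac12$. During one step, the
function value lies essentially between $f(z^k)$ and $f(x^k)$. Lemma
\ref{lem:two} then applies at $x^k$ with $r\geq0$ and at $z^k$ with $r\leq0$.
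The two resulting errors have opposite signs and enter with weights $1-\beta$
and $\beta$.

\section{Global discrete error of the prediction correction algorithm}

In the proofs of this section we replace $f$ by $(f-\min f)/L$ and $h$ by $hL$.
This changes neither the iterates nor the orbit of the flow. Thus $L=1$ and
$\min f=0$. The descent lemma gives $\|g\|\le\sqrt{2f}$, so $\sqrt{2f}$ is
$1$-Lipschitz. Throughout, $h_0>0$ is a sufficiently small absolute constant,
and
\[
b=|2\beta-1|,\qquad \eps_k=\|g(x^k)\|,\qquad f_k=f(x^k).
\]

\subsection{Global discrete error: pseudo-convex case}

We begin with a weighted bound on the lengths of both paths.

\begin{lemma}\label{lem:budget}
Suppose that Assumption \ref{as} holds, $L=1$, $\min f=0$ and $h\le h_0$. Then
$x^k$ and $x(t)$ converge to points of $X^*$, the times $t_k$ are well defined
and increase to $\infty$, and $E\le2R$. Moreover,
$m_k:=h\eps_k+\int_{t_k}^{t_{k+2}}\|\dot x(t)\|\,dt$ satisfies
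\begin{equation}\label{eq:budget}
\sum_{k\ge0}m_k\sqrt{f_k}\le3R^2,\qquad\text{and}\qquad
\sum_{k\ge j}\frac{h\eps_k^2}{\sqrt{f_k}}\le4\sqrt{f_j}\quad(j\ge0).
\end{equation}
\end{lemma}
\begin{proof}
Both $g(z^k)$ and $d^k$ are within $h\eps_k$ of $g(x^k)$. Hence
$\eps_{k+1}=\eps_k(1+O(h))>0$, and for $0\le t\le1$,
\begin{equation}\label{eq:taylor}
f_k-f(z^k)=h\eps_k^2(1+O(h)),\qquad
\tfrac{d}{dt}f(x^k-thd^k)=-h\eps_k^2(1+O(h)).
\end{equation}
For small $h$ it follows that
\begin{equation}\label{eq:levels}
\tfrac12f_k\le f_{k+1}\le f_k-\tfrac h2\eps_k^2,\qquad f_{k+2}\le f(z^k).
\end{equation}
This gives $h\eps_k^2/\sqrt{f_k}\le4(\sqrt{f_k}-\sqrt{f_{k+1}})$, and hence the
second part of \eqref{eq:budget}.

Let $x^*\in X^*$. Lemma \ref{lem:two} with $w=x^*$ yields
$\ip{g(x)}{x-x^*}\ge\|g(x)\|\sqrt{2f(x)}$ for all $x$. Apply this at $x^k$ and
$z^k$. Since $\ip{g(z^k)}{x^k-z^k}\ge0$ and
$\sqrt{2f(z^k)}\ge(1-h)\sqrt{2f_k}$, we get
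$\ip{d^k}{x^k-x^*}\ge(1-h)^2\eps_k\sqrt{2f_k}$. Also
$\|d^k\|^2\le(1+h)^2\eps_k\sqrt{2f_k}$. Therefore
\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-h\eps_k\sqrt{2f_k},\qquad
\tfrac d{dt}\|x(t)-x^*\|^2\le-2\|\dot x(t)\|\sqrt{2f(x(t))}.
\]
Both paths are thus Fej\'er monotone with respect to $X^*$ and have a cluster
point in $X^*$, so they converge. By uniqueness of solutions, the flow does not
reach $X^*$ in finite time. Hence $f(x(t))$ decreases strictly to $0$, which
proves the claims on $t_k$.

Take $\|x^0-x^*\|=R$. Then $E\le2R$, $\sum h\eps_k\sqrt{2f_k}\le R^2$ and
$\int_0^\infty\|\dot x\|\sqrt{2f(x(t))}\,dt\le R^2/2$. On $[t_k,t_{k+2}]$ we
have $f_k\le4f(x(t))$, and these intervals cover almost every time at most
twice. The first part of \eqref{eq:budget} follows.
\end{proof}

The next proposition contains the cancellation at $\beta=\frac12$.

\begin{proposition}\label{prop:step}
Under the conditions of Lemma \ref{lem:budget},
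\begin{equation}\label{eq:step}
e_{k+1}^2\le e_k^2+Ch\eps_k\big(b\min\{m_k,he_k\}+hm_k\big).
\end{equation}
\end{proposition}
\begin{proof}
Write $\eps=\eps_k$ and $m=m_k$. For $t\in[0,1]$ let $u(t)=x^k-thd^k$, and let
$y(t)$ be the point of the flow with $f(y(t))=f(u(t))$. By \eqref{eq:taylor},
$y$ is $C^1$ and $\dot y$ is a positive multiple of $-g(y)$. Hence
$\ip{\dot y}{y-u}\le0$ by \eqref{eq:qc}, and
$\frac d{dt}\|y-u\|^2\le2h\ip{d^k}{y-u}$.

The point $y$ may move much farther than $u$, so we pass to an intermediate
point. Put
\[
\theta=h\eps/m\in(0,1],\qquad w(t)=(1-\theta)u(t)+\theta y(t).
\]
Sublevel sets are convex, so $f(w(t))\le f(u(t))$. Also
$\|w(t)-w(0)\|\le3h\eps$. With $P=\ip{g(x^k)}{w-u}$ and $Q=\ip{g(z^k)}{w-u}$, we
have
\begin{equation}\label{eq:PQ}
e_{k+1}^2-e_k^2\le\frac{2h}\theta\int_0^1\big((1-\beta)P(t)+\beta Q(t)\big)dt .
\end{equation}

Let $\rho=\min\{11,\eps/\|g(w(0))\|\}$, with $\rho=11$ if $g(w(0))=0$. Then
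\begin{equation}\label{eq:rho1}
\rho\|g(w(t))\|\le\eps(1+33h),\qquad\text{and}\qquad
\rho\|g(w(t))\|\ge\eps(1-33h)\ \text{ if }\rho<11 .
\end{equation}
Since $\big|\|g(w(0))\|-\eps\big|\le\|w(0)-x^k\|=\theta e_k$, we also have
\begin{equation}\label{eq:rho2}
|\rho-1|\le11\min\{1,\theta e_k/\eps\}=11\min\{1,he_k/m\}.
\end{equation}
Below, $C_0$ is a large absolute constant and $C_0h_0\le1$.

\emph{Estimate of $P$.} Let $r=h\eps\rho(t-C_0h)$. If $r\ge0$, then
\eqref{eq:rho1} and \eqref{eq:taylor} give
\[
r\|g(w(t))\|+\tfrac12r^2\le h\eps^2\big(t-C_0h+O(h)\big)\le f_k-f(u(t))
\le f_k-f(w(t)).
\]
Here the $O(h)$ term does not depend on $C_0$, so the middle inequality holds
for large $C_0$. By Lemma \ref{lem:two}, $\ip{g(x^k)}{w(t)-x^k}\le-r\eps$. If
$r<0$, the same bound follows from \eqref{eq:qc}. Adding
$\ip{g(x^k)}{x^k-u(t)}=h\eps^2(t+O(h))$ and integrating, we obtain
\begin{equation}\label{eq:P}
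\int_0^1P\,dt\le h\eps^2\Big(\frac{1-\rho}2+O(h)\Big).
\end{equation}

\emph{Estimate of $Q$.} We claim that
\begin{equation}\label{eq:Q}
\int_0^1Q\,dt\le h\eps^2\Big(\frac{\rho-1}2+O(h)\Big).
\end{equation}
Suppose first that $\rho<11$, and let $r=h\eps\rho(t-1-C_0h)$. By
\eqref{eq:rho1} and \eqref{eq:taylor},
\[
r\|g(w(t))\|+\tfrac12r^2=h\eps^2\big(t-1-C_0h+O(h)\big)\le f(z^k)-f(u(t))
\le f(z^k)-f(w(t)).
\]
Lemma \ref{lem:two} gives $\ip{g(z^k)}{w(t)-z^k}\le h\eps^2(\rho(1-t)+O(h))$.
Adding $\ip{g(z^k)}{z^k-u(t)}=h\eps^2(t-1+O(h))$ and integrating proves
\eqref{eq:Q}.

Suppose now that $\rho=11$. By \eqref{eq:levels}, the point
$w'=(1-\theta)x^{k+2}+\theta x(t_{k+2})$ satisfies
$f(w')\le f_{k+2}\le f(z^k)$. Hence $\ip{g(z^k)}{w'-z^k}\le0$. Moreover,
$\|w(t)-w'\|\le\|u(t)-x^{k+2}\|+\theta m\le(3+O(h))h\eps$. Therefore
\[
Q(t)\le\|g(z^k)\|\big(\|w(t)-w'\|+\|z^k-u(t)\|\big)\le(4+O(h))h\eps^2,
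\]
which implies \eqref{eq:Q}.

By \eqref{eq:P} and \eqref{eq:Q}, the right side of \eqref{eq:PQ} is at most
$h\eps m\big((2\beta-1)(\rho-1)+O(h)\big)$. Now apply \eqref{eq:rho2}.
\end{proof}

Summing this inequality gives the upper bound.

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{as} holds, $\beta\in[0,1]$ and $hL\le h_0$. Then
Algorithm 1 satisfies
\[
\|x^\infty-x(\infty)\|\le E\le C\big(hL+(|2\beta-1|\,hL)^{3/4}\big)R .
\]
\end{theorem}
\begin{proof}
We may assume $E>0$. By \eqref{eq:step}, \eqref{eq:budget} and
$\eps_k\le\sqrt{2f_k}$,
\[
E^2\le Cb\sum_{k\ge0}h\eps_k\min\{m_k,hE\}+Ch^2R^2 .
\]
Split the sum at the level $\delta=E^{2/3}R^{4/3}$. Since $h\eps_k\le m_k$, the
terms with $f_k>\delta$ contribute at most
$3hER^2/\sqrt\delta=3hE^{2/3}R^{4/3}$. For the other terms use
$\min\{m_k,hE\}\le\sqrt{hEm_k}$. By the Cauchy--Schwarz inequality and
\eqref{eq:budget}, they contribute at most
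\[
h\sqrt E\Big(\sum_{f_k\le\delta}\frac{h\eps_k^2}{\sqrt{f_k}}\Big)^{1/2}
\Big(\sum_km_k\sqrt{f_k}\Big)^{1/2}
\le\sqrt{12}\,h\sqrt E\,\delta^{1/4}R=\sqrt{12}\,hE^{2/3}R^{4/3}.
\]
Thus $E^2\le CbhE^{2/3}R^{4/3}+Ch^2R^2$. One of the two terms on the right is at
least $E^2/2$, so $E\le C(bh)^{3/4}R$ or $E\le ChR$.
\end{proof}

The following theorem, proved in Section 4, shows that both terms are needed.

\begin{theorem}\label{thm:lower}
Let $\beta\in[0,1]$ and $h,L>0$ with $hL\le h_0$. There are
$n\le C\log\frac1{hL}$, $f:\R^n\to\R$ and $x^0$ satisfying Assumption \ref{as}
such that
\[
\|x^\infty-x(\infty)\|\ge c\big(hL+(|2\beta-1|\,hL)^{3/4}\big)R .
\]
\end{theorem}

\begin{remark}
By Theorems \ref{thm:upper} and \ref{thm:lower}, a rule $\beta=\beta(hL)$ has
dimension-free order $1$ if and only if $|\beta-\frac12|=O((hL)^{1/3})$. The
range of coefficients in \cite[Algorithm 1]{LHWC} has lower endpoint
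$(1+\sqrt{1-h^2L^2})^{-1}=\frac12+O(h^2L^2)$. Within that range, order $1$ thus
holds only in a shrinking window at the lower end.
\end{remark}

The dimension in Theorem \ref{thm:lower} cannot be kept bounded. To show this we
use the following result of \cite{DDDL15}. If a bounded sequence in $\R^n$
satisfies $\|x^{k+1}-x^j\|\le\|x^k-x^j\|$ for all $k<j$, then
$\sum_k\|x^{k+1}-x^k\|$ is at most its diameter times a constant depending only
on $n$.

\begin{corollary}
Under the conditions of Theorem \ref{thm:upper}, $E\le C_nhLR$, where $C_n$
depends only on $n$.
\end{corollary}
\begin{proof}
Let $j\ge k+2$. Applying \eqref{eq:taylor} to steps $k$ and $j-1$ gives
\[
f_k-f_j\ge h(\eps_k^2+\eps_j^2)(1-O(h))\ge h\eps_k\eps_j+\tfrac12h^2\eps_k^2 .
\]
So $\ip{g(x^k)}{x^k-x^j}\ge h\eps_k^2$ by Lemma \ref{lem:two}. By
\eqref{eq:levels} and \eqref{eq:qc}, $\ip{g(z^k)}{x^k-x^j}\ge(1-h)h\eps_k^2$.
Hence $\ip{d^k}{x^k-x^j}\ge\frac h2\|d^k\|^2$, that is,
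$\|x^{k+1}-x^j\|\le\|x^k-x^j\|$. The quoted result gives
$\sum h\eps_k\le C_nR$. Summing \eqref{eq:step} yields
$E^2\le CC_nhRE+Ch^2R^2$, and the claim follows.
\end{proof}

\subsection{Global discrete error: convex case}

For convex functions we can compare at equal times, and the order does not
depend on the coefficient. The upper bound below adapts the energy argument used
for the implicit Euler method in \cite{Ru96,NSV00}.

\begin{theorem}\label{thm:convex}
Suppose that Assumption \ref{as} holds, $f$ is convex, $\beta\in[0,1]$ and
$hL\le h_0$. Then $\sup_k\|x^k-x(kh)\|\le ChLR$. Conversely, for all such
$\beta,h,L$ there is a convex example in $\R^2$ with
$\|x^\infty-x(\infty)\|\ge chLR$.
\end{theorem}
\begin{proof}
Let $u(t)=x^k-(t-kh)d^k$ on $[kh,(k+1)h]$. For $p\in\{x^k,z^k\}$, convexity and
the descent lemma give
\[
\ip{g(p)}{x(t)-u}\le f(x(t))-f(u)+\tfrac12\|u-p\|^2,\qquad
\ip{g(x(t))}{u-x(t)}\le f(u)-f(x(t)).
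\]
Hence $\frac d{dt}\|u(t)-x(t)\|^2\le Ch^2\eps_k^2$. By \eqref{eq:levels},
$\sum h\eps_k^2\le2f_0\le R^2$, and the upper bound follows. The lower bound is
Example 2 below.
\end{proof}

\section{Worst-case examples}

The gradients in both examples have an absolute Lipschitz constant $L_0\geq1$.
To obtain prescribed values of $h$ and $L$, build the example for the step size
$hL/L_0$ and multiply it by $L/L_0$. We fix a convex $C^\infty$ function $\zeta$
with $\zeta=0$ on $(-\infty,2]$, $\zeta'>0$ on $(2,\infty)$ and $\zeta'=1$ on
$[3,\infty)$.

\subsection*{Example 1: A pseudo-convex problem with error $(bh)^{3/4}R$}

We construct a function whose flow follows a curve of length $T$ and diameter
$O(T^{3/4})$. Near the curve, the level sets are its normal hyperplanes, so
errors are not damped. The gradient norm oscillates in phase with the turning of
the curve, so errors add up. The main work is to extend these local data to a
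pseudo-convex function whose smoothness constant does not depend on $T$.

\paragraph{The curve.} We use a screw line in the sense of \cite{NS41} and a
parallel normal field in the sense of \cite{Bi75}. Let $J\ge1$ be an integer; no
constant below depends on it. Put
\[
\kappa=2^{-J/2},\qquad
\Omega(\tau)=\sqrt{1+\tau}-1+\kappa\tau\ \asymp\ \min\{\tau,\sqrt\tau\}+\kappa\tau
\qquad(\tau\ge0).
\]

\begin{lemma}\label{lem:curve}
There are absolute constants $c_1,C_1>0$, $r_0\in(0,1)$ and a smooth unit-speed
curve $\gamma:\R\to\R^{2J+3}$, all of whose derivatives have norm at most $1$,
with the following properties.
\begin{itemize}
\item[(i)] Call $\gamma'(s)$, $\gamma'(s)\pm r_0\gamma''(s)$ and
$\gamma'(s)\pm r_0\gamma'''(s)$ the \emph{test vectors at $s$}. For each test
vector $v$ at $s$ and all $\tau\ge0$,
\[
\ip v{\gamma(s-\tau)-\gamma(s)}\le-c_1\Omega(\tau),\qquad
\ip v{\gamma(s+\tau)-\gamma(s)}\le C_1\Omega(\tau).
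\]
\item[(ii)] $\|\gamma(T)-\gamma(0)\|\le CT^{3/4}$ for $0\le T\le2^J$.
\item[(iii)] There are $\omega\in(\frac12,1)$ and a vector field
$\nu(s)\perp\gamma'(s)$ with $\|\nu\|\le C$ and
$\nu'(s)=-\cos(\omega s)\gamma'(s)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\omega_j=2^{-j}$ and $p_j=2^{-j/2}/Z$ for $0\le j\le J$. Let
$\omega_{J+1}=0$ and $p_{J+1}=4\kappa/Z$. Here $Z\in[1,8]$ is chosen so that
$\sum p_j=1$. In $\mathbb C^{J+1}\times\R$, define $\gamma(0)=0$ and
$\gamma'(s)=(\sqrt{p_j}\,e^{\mathrm i\omega_js})_{j=0}^{J+1}$. The functions
$D_i(\tau)=\ip{\gamma^{(i)}(s)}{\gamma(s+\tau)-\gamma(s)}$ do not depend on $s$:
\[
D_1=\sum_{j\le J}p_j\frac{\sin\omega_j\tau}{\omega_j}+p_{J+1}\tau,\quad
D_2=\sum_{j\le J}p_j(1-\cos\omega_j\tau),\quad
D_3=-\sum_{j\le J}p_j\omega_j\sin\omega_j\tau .
\]
Now $D_1$ is odd and $|D_2|,|D_3|\le\min\{|\tau|,2\}$. So (i) holds for small
$r_0$ once we show $D_1\asymp\Omega$ on $[0,\infty)$.

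The upper bound follows from $|\sin y|\le\min\{y,1\}$. For the lower bound,
$\sum_{j>J}2^{-j/2}\le3\kappa$ gives
\[
ZD_1(\tau)\ge\kappa\tau+\sqrt\tau\sum_{j=0}^\infty\frac{\sin y_j}{\sqrt{y_j}},
\qquad y_j=2^{-j}\tau .
\]
If $0<\tau\le\pi/2$, all terms are positive and the term $j=0$ suffices.
Otherwise choose $j_0$ with $y_{j_0}\in(\pi/4,\pi/2]$. The terms with $j>j_0$
sum to at least $1.9$, because $\sin y\ge0.9y$ on $[0,\pi/4]$. The term $j_0$ is
at least $0.5$, and the term $j_0-1$ is nonnegative. The remaining terms sum to
at least $-\pi^{-1/2}/(1-2^{-1/2})>-2$. So the series is at least $0.4$, which
proves (i). Part (ii) follows from $\|\gamma(T)-\gamma(0)\|^2=2\int_0^TD_1$.

For (iii), consider $\sum_{j=0}^{J+1}p_j/(\omega^2-\omega_j^2)$ for
$\omega\in(\frac12,1)$. It tends to $+\infty$ at the left endpoint and to
$-\infty$ at the right endpoint; let $\omega$ be a zero. We have
$p_0,p_1\ge\frac1{12}$, and the terms with $j\ge2$ have a sum in
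$[0,\frac{16}3]$. So $\omega$ is at distance at least $c$ from both endpoints.
Define the components of $\nu$ by
\[
\nu_j(s)=-\sqrt{p_j}\,e^{\mathrm i\omega_js}\,
\frac{\omega\sin\omega s+\mathrm i\omega_j\cos\omega s}{\omega^2-\omega_j^2}.
\]
Then $\|\nu\|\le C$ and $\nu'=-\cos(\omega s)\gamma'$. Finally,
$\ip\nu{\gamma'}=-\omega\sin(\omega s)\sum_jp_j/(\omega^2-\omega_j^2)=0$.
\end{proof}

\paragraph{Convex sets that follow the curve.} Let $n=2J+3$ and
$\alpha,a\in(0,1]$. For $v\in\R^n$ and $\ell\ge0$, define $H(\ell,v)$ by
$H(0,v)=0$ and the scalar differential equation
\begin{equation}\label{eq:H}
\partial_\ell H=V(\ell,v):=\alpha\max\Big\{\kappa\|v\|,\
\sup_{r\ge0}\frac{\ip{\gamma(\ell+r)}v+\sqrt{a(r+a)}\,\|v\|-H}{r+a}\Big\}.
\end{equation}
The right side is locally Lipschitz in $(\ell,H,v)$, globally Lipschitz in $H$,
and sublinear in $(H,v)$. Hence the solution is global, $H$ and $V$ are locally
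Lipschitz, and $H$ is positively homogeneous in $v$. The sum
$H(\cdot,v)+H(\cdot,v')$ is a supersolution of the equation for $v+v'$, so $H$
is also subadditive in $v$. Thus $H(\ell,\cdot)$ is the support function of a
compact convex set $K_\ell$. These sets increase from $K_0=\{0\}$ and exhaust
$\R^n$. Put
\[
\mu=\frac1{\alpha^2a},\qquad r_1=\frac a\alpha,\qquad
\eta=4\mu r_1^2=\frac{4a}{\alpha^4},\qquad\text{so that }\
\frac1\mu\le\eta\ \text{ and }\ r_1\le\eta .
\]
Until $a$ is fixed, constants do not depend on it.

\begin{lemma}\label{lem:H}
For a sufficiently small absolute constant $\alpha$ and every $a\in(0,1]$:
\begin{itemize}
\item[(i)] $\dist(\gamma(\ell),K_\ell)\le r_1$, and $0<V(\ell,v)\le2$ for
$\|v\|=1$;
\item[(ii)] $\partial_\ell V\le\mu V^3$ for $\|v\|=1$ and almost every $\ell$;
\item[(iii)] $H(\ell,v)\le\ip{\gamma(s)}v-\frac{c_1}2\Omega(s-\ell)$ for
$0\le\ell\le s$ and each test vector $v$ at $s$.
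\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\|v\|=1$. Taking $r=0$ in \eqref{eq:H} shows that
$\ip{\gamma(\ell)}v-r_1$ is a subsolution. Hence
$H\ge\ip{\gamma(\ell)}v-r_1$, which is the distance bound. Each quotient in
\eqref{eq:H} is then at most $\frac{r+r_1}{r+a}+1\le\frac1\alpha+1$, so $V\le2$.

(ii) Fix $s$. For $\ell\le s$ put $\tau=s-\ell+a$ and
$V_s(\ell)=\alpha\big(\ip{\gamma(s)}v+\sqrt{a\tau}-H(\ell,v)\big)/\tau$. Then
$V_s\le V$, and maximizing over $\tau>0$ gives
\[
V_s'=\frac{V_s-\alpha V}\tau-\frac{\alpha\sqrt a}{2\tau^{3/2}}
\le\frac V\tau-\frac{\alpha\sqrt a}{2\tau^{3/2}}
\le\frac{16V^3}{27\alpha^2a}\le\mu V^3 .
\]
So $V_s(\ell)\le V(\ell',v)+\mu\int_{\ell'}^\ell V^3$ for $\ell'\le\ell\le s$.
The constant $\alpha\kappa$ obeys the same bound. Taking the supremum, we find
that $V(\ell,v)$ obeys it too, which proves (ii).

(iii) The proposed upper bound holds at $\ell=0$ by Lemma \ref{lem:curve}(i). We
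show that it is a supersolution. Substitute it for $H$ in \eqref{eq:H}, put
$u=s-\ell$, and note that $\|v\|\le2$.

If $r\le u/4$, concavity gives $\Omega(u-r)\ge\frac34\Omega(u)$. The numerator
is then at most $2\sqrt{a(r+a)}-\frac{c_1}4\Omega(u)$. So the quotient is at
most $\min\{2,4a/(c_1\Omega(u))\}\le C(1+u)^{-1/2}$.

If $r>u/4$, then $\Omega(u)\le4\Omega(r)$. The quotient is at most
$C\Omega(r)/r+2(1+r)^{-1/2}\le C((1+u)^{-1/2}+\kappa)$.

Hence the right side of \eqref{eq:H} is at most $C\alpha\,\Omega'(u)$, which is
at most $\frac{c_1}2\Omega'(u)$ for small $\alpha$.
\end{proof}

\paragraph{Smoothing.} Fix $\alpha$ as in Lemma \ref{lem:H}. For $\|v\|=1$, let
$\varphi_v$ be $0$ on $(-\infty,0]$ and the inverse of $H(\cdot,v)$ on
$[0,\infty)$. On $(0,\infty)$ we have $\varphi_v'=1/V\ge\frac12$ and, almost
everywhere, $\varphi_v''=-\partial_\ell V/V^3\ge-\mu$. So
$\varphi_v(t)+\frac\mu2t^2$ is convex on $\R$. The finite function
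$G_0(x)=\sup_{\|v\|=1}\varphi_v(\ip vx)$ has sublevel sets $K_\ell$, and
$G_0+\frac\mu2\|\cdot\|^2$ is convex.

Let $G$ and $\hat\varphi_v$ be the envelopes of $G_0$ and $\varphi_v$ given by
Lemma \ref{lem:env}. Then $G(0)=0$ and $\|\nabla G\|^2\le4\mu G$. Each
$\hat\varphi_v$ is nondecreasing, and
\begin{equation}\label{eq:slope}
\hat\varphi_v(t)\ge\tfrac12\quad\Longrightarrow\quad\hat\varphi_v'(t)\ge\tfrac12 .
\end{equation}
Indeed, if the minimizer $\bar t$ is positive, then
$\hat\varphi_v'(t)=\varphi_v'(\bar t)$. Otherwise
$\hat\varphi_v'(t)^2=4\mu\hat\varphi_v(t)$.

\begin{lemma}\label{lem:G}
For all sufficiently small $a$:
\begin{itemize}
\item[(i)] $G(x)=\sup_{\|v\|=1}\hat\varphi_v(\ip vx)$;
\item[(ii)] $G(x)\le s+\eta$ if $s\ge0$ and $\|x-\gamma(s)\|\le r_1$;
\item[(iii)] if $s\ge0$, $G(x)\le s+4\eta$ and
$\ip{\gamma'(s)}{x-\gamma(s)}\ge-\eta$, then
\[
|\ip{\gamma''(s)}{x-\gamma(s)}|\le\tfrac12,\qquad
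|\ip{\gamma'''(s)}{x-\gamma(s)}|\le\tfrac12,\qquad\|\nabla G(x)\|\le C .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) The inequality ``$\ge$'' follows from $G_0\ge\varphi_v(\ip v\cdot)$. For the
converse we may assume $G(x)>0$. Let $\ell_*$ attain
\[
G(x)=\min_{\ell\ge0}\{\ell+\mu\dist(x,K_\ell)^2\}.
\]
Then $x\notin K_{\ell_*}$. Otherwise $\ell_*>0$ and
$\dist(x,K_{\ell_*-\delta})\le2\delta$, which gives a smaller value for small
$\delta>0$. Near $\ell_*$ we therefore have
$\dist(x,K_\ell)=\max_{\|v\|=1}(\ip vx-H(\ell,v))$, with a unique maximizer $v$
at $\ell_*$. By Danskin's theorem, the derivative of this distance at $\ell_*$
is $-V(\ell_*,v)$, taken from the right if $\ell_*=0$. The optimality condition
for $\ell_*$ then says that $0$ is a subgradient of the convex function
$t\mapsto\varphi_v(t)+\mu(\ip vx-t)^2$ at $t=H(\ell_*,v)$. (If $\ell_*=0$, the
left derivative there is negative.) Thus $\hat\varphi_v(\ip vx)=G(x)$.

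(ii) By Lemma \ref{lem:H}(i), $G(x)\le s+\mu(2r_1)^2=s+\eta$.

(iii) Let $\bar x$ be as in Lemma \ref{lem:env}, and put $\ell=G_0(\bar x)$ and
$u=(s-\ell)_+$. Then $\ell\le s+4\eta$ and $\mu\|x-\bar x\|^2\le u+4\eta$. For a
test vector $v$ at $s$, Lemma \ref{lem:H}(i) and (iii) give
$\ip v{\bar x-\gamma(s)}\le-\frac{c_1}2\Omega(u)+16\eta$. Hence
\begin{equation}\label{eq:cap}
\ip v{x-\gamma(s)}\le-\tfrac{c_1}2\Omega(u)+2\sqrt{\eta u}+20\eta
\le-\tfrac{c_1}4\Omega(u)+C\eta .
\end{equation}
The last step holds for small $\eta$ because
$\Omega(u)\ge\frac13\min\{u,\sqrt u\}$. With $v=\gamma'(s)$, \eqref{eq:cap}
gives $u\le C\eta$. Hence
$\|\nabla G(x)\|^2\le4\mu(u+4\eta)\le C\mu\eta=4C\alpha^{-6}$. The other four
test vectors bound the two inner products by $C\eta$ in absolute value.
\end{proof}

We now fix $a$ so that Lemma \ref{lem:G} holds and $\eta\le\frac1{16}$. From
here on, $\mu$, $r_1$ and $\eta$ are absolute constants. Put
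\[
\Lambda(s)=s+3\eta+\eta\sin\omega s,\qquad
U=\{\gamma(s)+w:\ s>1,\ w\perp\gamma'(s),\ \|w\|<r_1\}.
\]
Next we cut off the tip of each sublevel set of $G$ by a normal hyperplane of
$\gamma$.

\begin{proposition}\label{prop:f}
There is a pseudo-convex function $f:\R^n\to\R$, whose gradient has an absolute
Lipschitz constant, such that $0\in X^*$ and $f(\gamma(s)+w)=\zeta(\Lambda(s))$
on $U$. The representation $\gamma(s)+w$ of a point of $U$ is unique.
\end{proposition}
\begin{proof}
Let $\psi(t)=(1+t/\eta)_+^N$, where the absolute constant $N\ge3$ satisfies
$N-1\ge24\mu\eta$. For $\ell\ge1$ and $s=\Lambda^{-1}(\ell)$, put
\[
A(x,\ell)=\ip{\gamma'(s)}{x-\gamma(s)},\qquad
F(x,\ell)=\psi(G(x)-\ell)+\psi(A(x,\ell))-1 .
\]
Note that $F\le0$ implies $G(x)\le\ell\le s+4\eta$ and $A\le0$.

\emph{Convexity in $x$.} On $(-\eta,0]$ we have $\psi''\ge(N-1)\psi'/\eta$.
Where $\ell-\eta<\hat\varphi_v\le\ell$, \eqref{eq:slope} therefore gives, almost
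everywhere,
\[
\big(\psi(\hat\varphi_v-\ell)\big)''\ge
\psi'(\hat\varphi_v-\ell)\Big(\frac{N-1}{4\eta}-6\mu\Big)\ge0 .
\]
So $\psi(\hat\varphi_v-\ell)$ is convex on the half-line
$\{\hat\varphi_v\le\ell\}$. By Lemma \ref{lem:G}(i), the set $\{G\le\ell\}$ is
convex and $F(\cdot,\ell)$ is convex on it. Hence $\{F(\cdot,\ell)\le0\}$ is
convex. Since $G(0)=0$ and $A(0,\ell)<0$, we have $F(0,\ell)<0$. Thus
$\nabla_xF\ne0$ at every zero of $F$.

\emph{Monotonicity in $\ell$.} At a zero of $F$, either $\psi'(A)=0$ or Lemma
\ref{lem:G}(iii) applies. Since $\psi'\ge\psi$ on $(-\infty,0]$, in both cases
\[
-\partial_\ell F=\psi'(G-\ell)
+\psi'(A)\frac{1-\ip{\gamma''(s)}{x-\gamma(s)}}{\Lambda'(s)}
\ge\frac{\psi(G-\ell)+\psi(A)}4=\frac14 .
\]
So $F(x,\cdot)$ has at most one zero, and it is negative after that zero. By
Lemma \ref{lem:curve}(i), $A(x,\ell)\to-\infty$ as $\ell\to\infty$, so
$F(x,\ell)=-1$ for large $\ell$. Define
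$\tilde f(x)=\min\{\ell\ge1:F(x,\ell)\le0\}$. Its sublevel sets are the convex
sets $\{F(\cdot,\ell)\le0\}$. On the open set $\{\tilde f>1\}$, the implicit
function theorem shows that $\tilde f$ is $C^1$, with
$\nabla\tilde f=-\nabla_xF/\partial_\ell F\ne0$.

\emph{Smoothness.} Let $\ell=\tilde f(x)>1$. If $A(x,\ell)<-\eta$, then
$\tilde f=G$ near $x$. Otherwise Lemma \ref{lem:G}(iii) bounds $\nabla G(x)$ and
all first and second derivatives of $A$ at $(x,\ell)$. In that case the full
gradient of $F$ is bounded and Lipschitz near $(x,\ell)$ with absolute
constants, and the same holds for $\nabla\tilde f$ near $x$. So $\nabla\tilde f$
is locally $C$-Lipschitz on $\{\tilde f>1\}$. It is bounded by $C$ on
$\{2\le\tilde f\le3\}$, because $\|\nabla G\|^2\le4\mu G$.

Let $f=\zeta\circ\tilde f$. It vanishes on the open set
$\{\tilde f<2\}=\{F(\cdot,2)<0\}$, and $\zeta''$ is supported in $[2,3]$. Hence
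$\nabla f$ is locally, and thus globally, $C$-Lipschitz. The sublevel sets of
$f$ are convex, and its stationary points are the minimizers
$\{\tilde f\le2\}\ni0$. So $f$ is pseudo-convex by Lemma \ref{lem:pc}.

Finally, let $x=\gamma(s)+w\in U$ and $\ell=\Lambda(s)\ge s+2\eta$. Then
$A(x,\ell)=0$, and $G(x)-\ell\le-\eta$ by Lemma \ref{lem:G}(ii). Thus
$F(x,\ell)=0$ and $\tilde f(x)=\Lambda(s)$. This also determines $s$.
\end{proof}

It remains to run the algorithm on this function.

\begin{proposition}\label{prop:drift}
There is an absolute constant $\xi\in(0,1)$ with the following property. Let
$h\le h_0$, $b\ge h/\xi$, $T=\xi/(bh)$ and $J=\lceil\log_2T\rceil$. For the
function of Proposition \ref{prop:f} and $x^0=\gamma(T)$,
\[
\|x^\infty-x(\infty)\|\ge c\,(bh)^{3/4}R .
\]
\end{proposition}
\begin{proof}
Apply the implicit function theorem to $\ip{\gamma'(s)}{x-\gamma(s)}=0$. It
shows that $U$ is open and that $s(x)$, $w(x)$ are smooth on $U$, with
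derivatives of each fixed order bounded by absolute constants. With
$q=(\zeta\circ\Lambda)'$,
\[
\nabla s=\frac{\gamma'(s)}{1-\ip{\gamma''(s)}w},\qquad g=q(s)\nabla s .
\]
Let $s_*=\Lambda^{-1}(2)\in[\frac74,2]$. Then $0<q(s)\le C\min\{1,s-s_*\}$ for
$s>s_*$, and $q(s)=1+\eta\omega\cos\omega s$ for $s\ge3$. The flow stays on
$\gamma$, and $x(\infty)=\gamma(s_*)$.

Put $I(x)=\ip{w(x)}{\nu(s(x))}$. Lemma \ref{lem:curve}(iii) gives
$\nabla I=\nu(s)$, and we also have $\nabla(\frac12\|w\|^2)=w$. Both vectors are
orthogonal to $g$, so $I$ and $\|w\|$ are constant along flow lines in $U$.
Differentiating $\ip{\nu(s)}g=0$ in the direction $g$ gives
\begin{equation}\label{eq:force}
\ip{\nu(s)}{\nabla^2f\,g}=\cos(\omega s)\,\|g\|\,\ip{\nabla s}g .
\end{equation}

Write $s_k=s(x^k)$, $w_k=w(x^k)$ and $\eps_k=\|g(x^k)\|$. Until $\xi$ is fixed,
constants do not depend on it. Suppose that $s_k>s_*$ and $\|w_k\|\le r_1/2$.
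Then a ball of absolute radius around $x^k$ lies in $U$. Let $\Phi_h$ be the
time-$h$ map of the flow. Taylor expansion at $x^k$ gives
\begin{gather}
x^{k+1}=\Phi_h(x^k)+(\beta-\tfrac12)h^2\,\nabla^2f\,g+O(h^3\eps_k),
\label{eq:local}\\
\delta_k:=s_k-s_{k+1}=h\ip{\nabla s}g\,(1+O(h))\asymp h\eps_k\asymp hq(s_k).
\label{eq:delta}
\end{gather}
For small $h$ it follows that $s_*<s_{k+1}<s_k$. Since $h\le\xi b$, it also
follows that $\|w_{k+1}\|\le\|w_k\|+Cbh\delta_k$. We have $w_0=0$, so induction
gives $\|w_k\|\le CbhT=C\xi\le r_1/2$ for all $k$, if $\xi$ is small. By
\eqref{eq:delta}, the iterates converge and $s_k\downarrow s_*$.

Now $\eps_k=q(s_k)(1+O(\xi))$. Combining \eqref{eq:force}--\eqref{eq:delta} with
$h\le\xi b$, we get
\[
I(x^{k+1})-I(x^k)=(\beta-\tfrac12)h\big(q(s_k)\cos\omega s_k+O(\xi)\big)\delta_k .
\]
Summing over $k$ produces a Riemann sum, with mesh $O(h)$, of a $C$-Lipschitz
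function. Therefore
\[
I(x^\infty)=(\beta-\tfrac12)h\Big(\int_{s_*}^Tq(s)\cos\omega s\,ds+O(\xi T)\Big)
=(\beta-\tfrac12)hT\Big(\frac{\eta\omega}2+O(\xi)+O(1/T)\Big).
\]
Fix $\xi$ small, and then take $h_0$ small, so that $T\ge\xi/h$ is large. We
obtain $|I(x^\infty)|\ge\xi\eta/16$. Since
$I(x^\infty)=\ip{x^\infty-x(\infty)}{\nu(s_*)}$, this gives
$\|x^\infty-x(\infty)\|\ge c$. On the other hand, Lemma \ref{lem:curve}(ii)
gives $R\le\|\gamma(T)\|\le CT^{3/4}\le C(bh)^{-3/4}$.
\end{proof}

\subsection*{Example 2: A smooth convex problem with error $hR$}

We use the usual adversary argument for differential equations \cite{Ka82}: the
function is changed between the points that the algorithm visits. Let
$h\le\frac14$ and $x^0=(2,6)\in\R^2$. Define $\chi_0(t)=t$ for $t\le1$ and
$\chi_0'(t)=\min\{t,2\}$ for $t\ge1$, and run Algorithm 1 on
\[
f^{(0)}(x)=\zeta(\chi_0(x_1)+x_2).
\]
By induction, as long as $x_1^k\ge1$, we have $kh\le1$, the argument of $\zeta$
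exceeds $3$ at $x^k$ and $z^k$, and the step decreases $x_1$ by at least $h$ and
$x_2$ by exactly $h$. Let $S$ consist of $1$, $2$ and all $x_1^k,z_1^k$ that lie
in $[1,2]$. Then $|S|\le3/h$. Define $\chi_1(t)=t$ for $t\le1$, and
\[
\chi_1'(t)=\chi_0'(t)+\dist(t,S)\mathbf 1_{[1,2]}(t),\qquad
f^{(1)}(x)=\zeta(\chi_1(x_1)+x_2).
\]
Each $\chi_i'$ is nondecreasing and $2$-Lipschitz, with values in $[1,3]$. So
both functions are convex, their gradients have an absolute Lipschitz constant,
and $0<R\le6$. Their gradients agree at all $x^k$ and $z^k$. Hence they produce
the same iterates and the same $x^\infty$.

The flow of $f^{(i)}$ reaches $(1,6-\tau_i)$ at time
$\tau_i=\int_1^2dt/\chi_i'(t)$. It then moves parallel to $(1,1)$ and converges
to the line $x_1+x_2=2$. By the Cauchy--Schwarz inequality applied to the gaps
of $S$,
\[
\tau_0-\tau_1\ge\frac16\int_1^2\dist(t,S)\,dt\ge\frac1{24|S|}\ge\frac h{72}.
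\]
The two flow limits are $(\tau_0-\tau_1)/\sqrt2$ apart, so one of them is at
distance at least $chR$ from $x^\infty$. This completes the proof of Theorem
\ref{thm:convex}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Rescale as described at the start of this section. If $b<h/\xi$, then
$(bh)^{3/4}\le Ch$, and Example 2 suffices. Otherwise take whichever of Examples
1 and 2 gives the larger lower bound. In Example 1 we have $T\le h^{-2}$, so the
dimension is $2J+3=O(\log\frac1h)$.
\end{proof}

\section{Conclusion}

We determined, up to absolute constants, how far the constant-step
prediction-correction algorithm can stray from the gradient flow over its entire
run. With only a Lipschitz gradient, the adjustment coefficient does not affect
the order on convex problems. On pseudo-convex problems, the dimension-free
order is $1$ for the trapezoidal coefficient and $3/4$ for every other fixed
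coefficient. This gives a precise sense in which $\beta=\frac12$ has a
higher-order global discrete error under the assumptions of \cite{LHWC}. The
results concern the orbit and the selected minimizer at small constant steps.
They do not compare iteration counts, and they do not cover the line search
variants.

\end{document}
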